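# On the budget of the nonnegative garrote estimator in a linear regression model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonnegative garrote multiplies the least squares coefficients by nonnegative factors whose sum may not exceed a budget $s$. Its theory is usually developed for a penalized version, with a prescribed threshold $\lambda$. We ask how far apart the two estimators are. In the orthogonal case we show that, for each budget and each coefficient vector, there is a nonrandom threshold such that the squared distance between the two fits is stochastically smaller than $4\chi^2_1$ times the error variance. This holds in every dimension, and the constant 4 is best possible. We deduce the exact asymptotic maximum risk of a prescribed budget over $l_\rho$-balls. In the sparse case the budget $s=n^{\rho/2}$ attains the minimax risk, constant included, whatever the radius and the error variance. For correlated predictors we determine the largest gap up to a power of the condition number. For a Gaussian design with $m$ predictors it is of order $(1+m^2/n)^2$.

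## 1. Introduction.

The nonnegative garrote was introduced by Breiman (1995) as a compromise between subset selection and ridge regression. It removes some predictors and shrinks the others. Its tuning parameter has no units, and plays the part that the number of variables plays in subset selection.

Consider the regression model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n), \tag{1}$$

where $X$ is an $n\times m$ matrix of rank $m$. The garrote fit does not depend on the scale of the columns, so we assume that $\Sigma=X^TX/n$ has unit diagonal. Let $\hat\beta$ be the least squares estimator, let $|\cdot|$ be the Euclidean norm, and write $c\circ b=(c_1b_1,\dots,c_mb_m)$.

Breiman's estimator is $\hat\beta^{s}=c\circ\hat\beta$, where $c$ minimizes

$$|y-X(c\circ\hat\beta)|^2\quad\text{subject to}\quad c_j\ge0,\quad \sum_{j=1}^m c_j\le s .$$

We call $s$ the *budget*. The penalized version is $\hat\beta_\lambda=c\circ\hat\beta$, where $\lambda>0$ and $c$ minimizes

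$$\frac1n|y-X(c\circ\hat\beta)|^2+2\lambda^2\sum_{j=1}^m c_j\quad\text{subject to}\quad c_j\ge0 .$$

In the orthogonal case $\Sigma=I$, the second problem has the solution $c_j=(1-\lambda^2/\hat\beta_j^2)^+$.

The two families trace the same path, but the $\lambda$ belonging to a given $s$ is random and depends on all coordinates of $\hat\beta$. The results of Gao (1998), Zou (2006) and Yuan and Lin (2007) concern the penalized form. Mohammadi and van de Geer (n.d.) connect the two forms for fixed $m$ and $\beta$, by relating $\lambda\to0$ to $s\to m$. Their risk bound of order $\lambda^{2-\rho}$ over $l_\rho$-balls is again for a prescribed threshold, $\lambda=c\sqrt{\log n/n}$ with $c>\sqrt8$.

It is therefore natural to ask whether a prescribed budget behaves like some prescribed threshold, uniformly in $m$, $\beta$ and $s$. We measure this by

$$\Delta(X)=\sup_{\beta\in\mathbf R^m}\ \sup_{0<s<m}\ \inf_{\lambda>0}\ E|X(\hat\beta^s-\hat\beta_\lambda)|^2 .$$

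For comparison, the model error $E|X(\hat\beta-\beta)|^2$ of least squares is $m$.

For a fixed convex constraint or penalty, Gaussian concentration is an established tool; see Chatterjee (2014) and Bellec and Tsybakov (2017). Oymak and Hassibi (2016) give sharp risk bounds for both forms. The constraint set of the garrote is built from the data, so these results do not apply to it.

In this paper we prove that $\Delta(X)=4$ for every orthogonal design (Theorem 1). We use this to find the maximum risk of $\hat\beta^s$ over $l_\rho$-balls (Theorem 2) and the budgets which are asymptotically minimax (Corollary 1). Finally we bound $\Delta(X)$ on both sides for every design (Theorem 3). Even weak correlations can make it grow like $m^2$.

## 2. Equivalence of budget and threshold in the orthogonal case.

We shall use the following classical result (Borell (1975)). Throughout, $Z$ is a standard normal variable and $\varphi$ is its density.

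**Gaussian isoperimetric inequality.** *Let $\xi$ be a normal vector with identity covariance matrix, and let $A$ be a closed set with $P(\xi\in A)\ge1/2$. Then $P(\mathrm{dist}(\xi,A)>x)\le P(Z>x)$ for all $x\ge0$.*

First we collect some facts which hold for every design. Let $|v|_\Sigma^2=v^T\Sigma v$. The quantities $|y-Xv|^2/n$ and $|\hat\beta-v|_\Sigma^2$ differ by a term free of $v$. So both estimators are functions of $\hat\beta$, say

$$\hat\beta^s=G^s(\hat\beta),\qquad \hat\beta_\lambda=G_\lambda(\hat\beta).$$

The values $G^s(b)$ and $G_\lambda(b)$ are unique by strict convexity. So are the factors if we put $c_j=0$ when $b_j=0$, which is automatic in the penalized problem. Let $S_\lambda(b)$ be the sum of the factors in the penalized problem.

The minimizers are locally bounded, and limits of minimizers are minimizers. Hence $G^s$ is continuous in $b$, and $G_\lambda$ and $S_\lambda$ are continuous in $(\lambda,b)$. For $a>0$ we have $G^s(ab)=aG^s(b)$ and $G_{a\lambda}(ab)=aG_\lambda(b)$. Also,

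$$S_\lambda(b)=s\quad\text{implies}\quad G_\lambda(b)=G^s(b). \tag{2}$$

For the solution of either problem at $b$, write

$$p_j=1-c_j,\qquad g=p\circ b,\qquad w=\Sigma g .$$

The solution is characterized by the Kuhn–Tucker conditions

$$b_jw_j\le t\ \text{ for all } j,\quad\text{with equality if } c_j>0 . \tag{3}$$

In the penalized problem $t=\lambda^2$. In the budget problem $t\ge0$ is a multiplier which vanishes unless $\sum c_j=s$.

We say that $s$ and $\lambda$ are *matched at* $\beta$ if $s$ is a median of $S_\lambda(\hat\beta)$ under (1). Clearly every threshold has a matched budget. The first lemma gives the converse.

**Lemma 1.** *For every $\beta$ and $0<s<m$ there is a $\lambda>0$ matched with $s$ at $\beta$.*

*Proof.* With probability one all $\hat\beta_j$ are nonzero. Then $S_\lambda(\hat\beta)$ is continuous and nonincreasing in $\lambda$, tends to $m$ as $\lambda\to0$, and vanishes for large $\lambda$. Let $\Lambda$ be the smallest root of $S_\Lambda(\hat\beta)=s$, and let $\lambda$ be a median of $\Lambda$. The event $S_\lambda(\hat\beta)>s$ implies $\Lambda>\lambda$, and the event $S_\lambda(\hat\beta)<s$ implies $\Lambda<\lambda$. So each has probability at most $1/2$. □

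The next lemma reduces the comparison to a question of stability. It needs no bound on the fluctuations of the random threshold $\Lambda$.

**Lemma 2.** *Let $s$ and $\lambda$ be matched at $\beta$, and let $G^s-G_\lambda$ be Lipschitz with constant $L$ for the norm $|\cdot|_\Sigma$. Then*

$$P\big(|X(\hat\beta^s-\hat\beta_\lambda)|>Lx\big)\le P(|Z|>x),\qquad x\ge0 .$$

*Proof.* Measure distances in the norm $|Xv|=\sqrt n|v|_\Sigma$, for which $\hat\beta$ has identity covariance. The closed sets $\{S_\lambda\le s\}$ and $\{S_\lambda\ge s\}$ both have probability at least $1/2$. So, outside an event of probability at most $2P(Z>x)$, the point $\hat\beta$ is within distance $x$ of both.

It belongs to one of them. The segment joining it to a nearest point of the other contains a point $b$ with $S_\lambda(b)=s$. By (2), $G^s-G_\lambda$ vanishes at $b$, and $b$ is within distance $x$ of $\hat\beta$. □

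We now show that in the orthogonal case the part of $\hat\beta$ removed by the garrote is a nonexpansive function of $\hat\beta$. The proof starts from an inequality which is valid for all designs.

**Lemma 3.** *Fix one of the two problems and its tuning parameter. Let $(p,g,w)$ and $(p',g',w')$ belong to $b$ and $b'$. Then*

$$|g-g'|_\Sigma^2\le\sum_{j=1}^m(p_j'w_j-p_jw_j')(b_j-b_j'). \tag{4}$$

*If $\Sigma=I$, then $|g-g'|\le|b-b'|$.*

*Proof.* In both problems $c$ minimizes $\frac12|b-c\circ b|_\Sigma^2+J(c)$, where $J$ is convex, possibly infinite, and does not depend on $b$. Therefore $b\circ w$ is a subgradient of $J$ at $c$. Since subgradients are monotone,

$$\sum_j(p_j-p_j')(b_jw_j-b_j'w_j')\le0 .$$

Now (4) follows by summing the identity

$$(w_j-w_j')(p_jb_j-p_j'b_j')=(p_j-p_j')(b_jw_j-b_j'w_j')+(p_j'w_j-p_jw_j')(b_j-b_j').$$

If $\Sigma=I$, then $w_j=p_jb_j$, so the right side of (4) equals $\sum_jp_jp_j'(b_j-b_j')^2$. In this case a factor larger than one is never optimal, so $p_j,p_j'\in[0,1]$. □

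**Theorem 1.** *Consider the model (1) with $X^TX=nI$. If $s$ and $\lambda$ are matched at $\beta$, then*

$$P\big(|X(\hat\beta^s-\hat\beta_\lambda)|>2x\big)\le P(|Z|>x),\qquad x\ge0 .$$

*In particular $E|\hat\beta^s-\hat\beta_\lambda|^2\le4/n$. Moreover $\Delta(X)=4$ for every $m\ge1$.*

*Proof.* By Lemma 3, $b-G^s(b)$ and $b-G_\lambda(b)$ are Lipschitz with constant 1. So Lemma 2 applies with $L=2$. Together with Lemma 1 this gives $\Delta(X)\le4$. The reverse inequality is the case $\Sigma=I$ of Theorem 3 below, whose proof does not use the present theorem. □

**Remark 1.** Let $\Sigma=I$, and let $m$ and $\beta$ be fixed. Lemma 3 gives $|\hat\beta^s-G^s(\beta)|\le2|\hat\beta-\beta|$. Hence $\hat\beta^{s_n}$ is consistent if and only if $G^{s_n}(\beta)\to\beta$, that is, if and only if $\liminf s_n\ge\#\{j:\beta_j\ne0\}$. So the full budget $m$ is needed only when no coefficient vanishes.

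## 3. Risk of the garrote with a prescribed budget.

In this section $\Sigma=I$. The matched threshold depends on $\beta$, so the maximum risk of $\hat\beta^s$ cannot be read off from that of a single $\hat\beta_\lambda$. We need to follow both the error of each coordinate and the budget which it uses.

First consider one observation $\theta+Z$ and a threshold $\mu$. For $v\ge0$ put

$$h(v)=(1-v^{-2})^+,\qquad d(v)=\min(v^2,v^{-2}),$$

with $h(0)=d(0)=0$. Without noise, a coordinate of size $\mu v$ uses the budget $h(v)$ and has squared error $\mu^2d(v)$. With noise, these quantities become

$$q(\mu,\theta)=E\,h(|\theta+Z|/\mu),\qquad r(\mu,\theta)=E\big(G_\mu(\theta+Z)-\theta\big)^2 .$$

**Lemma 4.** *Let $v=|\theta|/\mu$.*

*(i) We have $q(\mu,\theta)\ge q(\mu,0)$, $\ |q(\mu,\theta)-h(v)|\le2/\mu$ and $|\sqrt{r(\mu,\theta)}-\mu\sqrt{d(v)}|\le2$.*

*(ii) As $\mu\to\infty$, $\ q(\mu,0)\sim4\varphi(\mu)/\mu^3$ and $r(\mu,0)\sim4q(\mu,0)$.*

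*(iii) As $\mu\to\infty$, uniformly in $\theta$,*

$$r(\mu,\theta)=r(\mu,0)+\mu^2d(v)+o(1)\,\mu^2\min(v^2,1).$$

*Proof.* (i) The function $h$ is nondecreasing, and $|\theta+Z|$ is stochastically larger than $|Z|$. The other two bounds hold because $h$ and $G_\mu$ are Lipschitz with constant 2.

(ii) Substitute $x=\mu+u/\mu$ in

$$q(\mu,0)=2\int_\mu^\infty\Big(1-\frac{\mu^2}{x^2}\Big)\varphi(x)dx,\qquad r(\mu,0)=2\int_\mu^\infty\Big(x-\frac{\mu^2}{x}\Big)^2\varphi(x)dx .$$

By dominated convergence, these are asymptotic to $2\varphi(\mu)/\mu^3$ times $\int_0^\infty2ue^{-u}du=2$ and $\int_0^\infty4u^2e^{-u}du=8$, respectively.

(iii) For $v\ge1/2$, use $r(\mu,0)\le1$ and the bound $|r(\mu,\theta)-\mu^2d(v)|\le4\mu+4$ from (i).

For $v\le1/2$, put $\gamma=G_\mu(\theta+Z)$ and

$$F(\theta)=r(\mu,\theta)-\theta^2=E\gamma^2-2\theta E\gamma .$$

This function is even. Differentiating the normal density gives

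$$F''(\theta)=E\big[(\gamma^2-2\theta\gamma)(Z^2-1)\big]-4E[\gamma Z].$$

For $|\theta|\le\mu/2$ we have $|\gamma|\le2|Z|\,1(|Z|>\mu/2)$, so $F''\to0$ uniformly on this interval. Thus $F(\theta)=r(\mu,0)+o(1)\theta^2$, as required. □

The next lemma controls the error in terms of the budget when there is no noise. For $0<\rho<2$ define

$$p_0=\frac{2\rho}{2+\rho},\qquad C_\rho=p_0^2(1-p_0)^{2/\rho-1}=\Big(\frac{2\rho}{2+\rho}\Big)^2\Big(\frac{2-\rho}{2+\rho}\Big)^{2/\rho-1}.$$

**Lemma 5.** *Let $v_1,\dots,v_m\ge0$, $D=\sum_jd(v_j)$ and $H=\sum_jh(v_j)$. Then*

$$D\,H^{2/\rho-1}\le C_\rho\Big(\sum_jv_j^\rho\Big)^{2/\rho}.$$

*Proof.* The tangent to the convex function $p^{-\rho/2}$ at $p_0$ is $\alpha(2-p)$, where $\alpha=\frac{2+\rho}{4}p_0^{-\rho/2}$. Taking $p=v^{-2}$ gives

$$\alpha\big(d(v)+2h(v)\big)\le v^\rho$$

for $v\ge1$. In particular $\alpha\le1$, so the same inequality holds for $v<1$. By the weighted inequality of arithmetic and geometric means,

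$$\Big(\frac{2D}{\rho}\Big)^{\rho/2}\Big(\frac{4H}{2-\rho}\Big)^{1-\rho/2}\le D+2H\le\frac1\alpha\sum_jv_j^\rho .$$

Raise this to the power $2/\rho$ and insert the value of $\alpha$. □

We can now find the maximum risk over the ball $\Theta_\rho(R)=\{\beta:\sum_j|\beta_j|^\rho\le R^\rho\}$.

**Theorem 2.** *Consider the model (1) with $X^TX=nI$, and fix $0<\rho<2$ and $R>0$. Let $n\to\infty$, $s\to\infty$ and $s/m\to0$. Then*

$$\sup_{\beta\in\Theta_\rho(R)}E|\hat\beta^s-\beta|^2\ \sim\ \max\Big\{R^\rho\Big(\frac{2\log(m/s)}{n}\Big)^{1-\rho/2}+\frac{4s}{n},\ \ C_\rho R^2s^{1-2/\rho}\Big\}. \tag{5}$$

*Proof.* Put $\theta=\sqrt n\beta$, $Q=R^\rho n^{\rho/2}$ and $\tau=\sqrt{2\log(m/s)}$. After multiplication by $n$, the two entries of the maximum are

$$I_1=Q\tau^{2-\rho}+4s,\qquad I_2=C_\rho Q^{2/\rho}s^{1-2/\rho}.$$

Take any sequence of vectors $\theta$ with $\sum|\theta_j|^\rho\le Q$. Let $\lambda$ be matched with $s$, and put $\mu=\sqrt n\lambda$ and $\mathcal R=\sum_jr(\mu,\theta_j)$. By Theorem 1, the square roots of $nE|\hat\beta^s-\beta|^2$ and $\mathcal R$ differ by at most 2. Since $I_1\to\infty$, it is enough to study $\mathcal R$. We may pass to subsequences whenever convenient.

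The variable $S_\lambda(\hat\beta)$ is a sum of independent variables with values in $[0,1]$, so its variance is at most its mean. A median is within one standard deviation of the mean. Hence

$$\sum_jq(\mu,\theta_j)\sim s. \tag{6}$$

In particular $mq(\mu,0)\le(1+o(1))s$. So $\mu\to\infty$, and Lemma 4(ii) gives

$$\mu\ge(1-o(1))\tau,\qquad mr(\mu,0)\le(4+o(1))s. \tag{7}$$

Let $v_j=|\theta_j|/\mu$ and $V=Q/\mu^\rho$, and define $D$ and $H$ as in Lemma 5. Both are at most $\sum v_j^\rho\le V$. By Lemma 4(iii),

$$\mathcal R=mr(\mu,0)+\mu^2D+o(\mu^2V),\qquad \mu^2V=Q\mu^{2-\rho}=Q^{2/\rho}V^{1-2/\rho}. \tag{8}$$

*Upper bound.* If $\mu/\tau\to1$, then (7) and (8) give $\mathcal R\le(1+o(1))I_1$.

Otherwise we may assume that $(1-\delta)\mu\ge\tau$ for a fixed $\delta>0$. Whenever $|x|\le\delta\mu$ we then have

$$q(\mu,x)\le P(|Z|>\tau)=o(s/m).$$

In particular $mr(\mu,0)=o(s)$. At most $V/\delta^\rho$ coordinates have $v_j>\delta$. So (6) and Lemma 4(i) give

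$$(1-o(1))s\le H+o(V).$$

If $V/s\to\infty$, then $\mu^2V=o(I_2)$, and so $\mathcal R=o(I_1+I_2)$. If $V=O(s)$, then $V\ge H\ge(1-o(1))s$. In that case $\mu^2V=O(I_2)$, and by Lemma 5

$$\mu^2D\le C_\rho Q^{2/\rho}H^{1-2/\rho}\le(1+o(1))I_2 .$$

In all cases $\mathcal R\le(1+o(1))\max(I_1,I_2)$.

*Lower bound when $I_1\ge I_2$.* Let $k=Q/\tau^\rho$. Then $k\to\infty$, because $\tau^2\le2\log n$ for large $n$. We have

$$I_1=k\tau^2+4s,\qquad I_2=C_\rho k\tau^2(k/s)^{2/\rho-1}.$$

So $I_1\ge I_2$ implies $k=O(s)$, and hence $k=o(m)$.

Let $\lfloor k\rfloor$ coordinates of $\theta$ equal $\tau$, and let the others be zero. By (7) and Lemma 4(i), the nonzero coordinates contribute $o(s)$ to (6). Therefore $mq(\mu,0)\sim s$, which gives $\mu\sim\tau$ and $mr(\mu,0)\sim4s$. By (8), $\mathcal R\sim I_1$.

*Lower bound when $I_2\ge I_1$.* Let $N=\lfloor s/(1-p_0)\rfloor$ coordinates of $\theta$ equal $a=(Q/N)^{1/\rho}$, and let the others be zero. Then

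$$p_0^2Qa^{2-\rho}=p_0^2Na^2\sim I_2\ge Q\tau^{2-\rho},$$

so $a\to\infty$. By (6) and Lemma 4(i), $h(a/\mu)\le1-p_0+o(1)$. Using Lemma 4(i) again,

$$\sqrt{r(\mu,a)}\ge a\big(1-h(a/\mu)\big)-2\ge(p_0-o(1))a .$$

Therefore $\mathcal R\ge Nr(\mu,a)\ge(1-o(1))I_2$. □

The term $4s/n$ shows that each unit of budget spent on noise costs $4/n$. Best subset selection with $s$ variables pays about $2\log(m/s)/n$ for each noise variable. Because the garrote avoids this logarithm, a wide range of budgets is optimal.

Suppose that $\ell=\log(m/n^{\rho/2})\to\infty$, and put

$$\lambda_*=\sqrt{2\ell/n},\qquad k_*=(R/\lambda_*)^\rho .$$

Donoho and Johnstone (1994) proved that, if $\ell\to\infty$ and $\ell/n\to0$, the minimax risk over $\Theta_\rho(R)$ among all estimators is asymptotic to $R^\rho\lambda_*^{2-\rho}$. The second condition holds here because $m\le n$. We call an estimator *asymptotically minimax* if the ratio of its maximum risk to this quantity tends to one.

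**Corollary 1.** *Under the conditions of Theorem 2, let $m/n^{\rho/2}\to\infty$. Then $\hat\beta^s$ is asymptotically minimax over $\Theta_\rho(R)$ if and only if*

$$\liminf\frac{s}{k_*}\ge C_\rho^{\rho/(2-\rho)}\qquad\text{and}\qquad\frac{s}{k_*\ell}\to0 .$$

*The budget $s=n^{\rho/2}$ is asymptotically minimax for every fixed $R>0$. It remains so if the errors have any fixed variance $\sigma^2>0$.*

*Proof.* Divide the two entries in (5) by $R^\rho\lambda_*^{2-\rho}=k_*\lambda_*^2$. The ratios are

$$\Big(\frac{\log(m/s)}{\ell}\Big)^{1-\rho/2}+\frac{2s}{k_*\ell}\qquad\text{and}\qquad C_\rho\Big(\frac{k_*}{s}\Big)^{2/\rho-1}.$$

They can both be bounded only if $k_*=O(s)$ and $s=O(k_*\ell)$. In that range $\log(m/s)=\ell+O(\log\ell)$, and the criterion follows.

For $s=n^{\rho/2}$ we have $s/k_*=R^{-\rho}(2\ell)^{\rho/2}$, which tends to infinity and is $o(\ell)$. Finally, $G^s(ab)=aG^s(b)$, so a change of $\sigma$ amounts to a change of $R$. □

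**Remark 2.** A prescribed threshold has no such freedom. By Lemma 4(ii), a threshold below $(1-\delta)\sigma\lambda_*$ exceeds the minimax risk at $\beta=0$. By Lemma 4(i), a threshold above $(1+\delta)\sigma\lambda_*$ exceeds it when the ball is filled with coordinates equal to $(1+\delta)\sigma\lambda_*$.

Thresholds chosen by false discovery rate control also attain the minimax constant (Abramovich et al. (2006), Jiang and Zhang (2013)). They adapt to $\rho$, which a prescribed budget does not, but they use the value of $\sigma$.

## 4. The case of correlated predictors.

Now let $\Sigma$ be any positive definite matrix with unit diagonal, and let $\kappa$ be the ratio of its extreme eigenvalues. All eigenvalues lie in $[1/\kappa,\kappa]$. Define

$$\mathcal K=\{g:\ g_i(\Sigma g)_i\le1\text{ for all }i\},\qquad \omega=\max_{g\in\mathcal K}\max_j\,(\Sigma g)_j^2 .$$

The set $\mathcal K$ is compact, since $g^T\Sigma g\le m$ on it. It contains the unit vectors $e_j$, so $\omega\ge1$. If $\Sigma=I$ then $\omega=1$. The number $1/\omega$ is the constant which Mathias and Pang (1990) use in error bounds for complementarity problems, evaluated at the matrix $\Sigma^{-1}$.

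**Lemma 6.** *Let $g\in\mathcal K$ and $w=\Sigma g$. Then $g_jw_j\ge-\kappa\omega$ for every $j$. If $w_j^2=\omega$, then $g_jw_j=1$.*

*Proof.* Through each point $(u,v)$ with $uv\le1$ there is a line contained in the region $\{uv\le1\}$ which is vertical or has nonpositive slope. If $uv>0$, take $\{(u(1+x),v(1-x)):x\in\mathbf R\}$. If $uv\le0$, take the line through the point and the origin, or an axis if the point is the origin.

Choose such a line through $(g_i,w_i)$ for each $i\ne j$. We look for a vector $z$ with $z_j=1$ such that $(z_i,(\Sigma z)_i)$ is parallel to the $i$-th line for all $i\ne j$. This is a square linear system, and the conditions for $i\ne j$ imply $z_i(\Sigma z)_i\le0$. A solution of the homogeneous system therefore has $z^T\Sigma z\le0$ and vanishes. So the required $z$ exists, and

$$(\Sigma z)_j\ge z^T\Sigma z\ge1/\kappa .$$

Along the line $g+xz$, all constraints with $i\ne j$ remain valid, while $(g_j,w_j)$ moves on a line of slope at least $1/\kappa$. If $g_jw_j<0$, move to the point where the $j$-th coordinate of $g$ vanishes. This point is in $\mathcal K$, so $|w_j|+|g_j|/\kappa\le\sqrt\omega$, and the first claim follows. If $g_jw_j<1$, a small move increases $|w_j|$ without leaving $\mathcal K$. This gives the second claim. □

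The next lemma extends the second part of Lemma 3.

**Lemma 7.** *For all $s$ and $\lambda$, the maps $b-G^s(b)$ and $b-G_\lambda(b)$ are Lipschitz for $|\cdot|_\Sigma$ with constant $3\kappa^{3/2}\omega$.*

*Proof.* Let all $b_j$ be nonzero. We first show that

$$|p_j|\le\kappa\omega\ \text{ for all } j,\qquad 0\le w_j/b_j\le\omega\ \text{ if } c_j>0 . \tag{9}$$

By (3), $g_jw_j=p_jb_jw_j\le t$ for all $j$. If $t=0$, then $g=0$ and (9) is clear. If $t>0$, then $g/\sqrt t\in\mathcal K$. For $c_j>0$ we have $p_j=g_jw_j/t$ and $w_j/b_j=w_j^2/t$, and for $c_j=0$ we have $p_j=1$. So (9) follows from Lemma 6 and the definition of $\omega$.

Let $b'$ be close to $b$, and write $\delta b=b-b'$, $\delta g=g-g'$, and so on. Put $u_j=w_j/b_j$ if $\delta p_j\ne0$, and $u_j=0$ otherwise. If $w_j/b_j\notin[0,\omega]$, then (9) and continuity give $c_j=c_j'=0$. Hence $0\le u_j\le\omega$ for all $j$.

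Since $b_j\,\delta p_j=\delta g_j-p_j'\,\delta b_j$, we have

$$p_j'w_j-p_jw_j'=p_j\,\delta w_j-w_j\,\delta p_j=p_j\,\delta w_j-u_j\,\delta g_j+u_jp_j'\,\delta b_j .$$

Insert this in (4), and use $p_j'\le1$ and $|\delta w||\delta b|\le\sqrt\kappa\,|\delta g|_\Sigma|\delta b|_\Sigma$. We obtain

$$|\delta g|_\Sigma^2\le\kappa\omega\Big((\sqrt\kappa+1)|\delta g|_\Sigma|\delta b|_\Sigma+|\delta b|_\Sigma^2\Big).$$

So $|\delta g|_\Sigma\le3\kappa^{3/2}\omega|\delta b|_\Sigma$ for all $b'$ near $b$. This gives the Lipschitz bound along every segment in an open orthant. By continuity it holds on each closed orthant, and hence on $\mathbf R^m$. □

**Theorem 3.** *In the model (1), for every design of rank $m$,*

$$(1+\omega)^2\le\Delta(X)\le36\kappa^3\omega^2 .$$

*For every $\lambda>0$, the smallest Lipschitz constant of $y\mapsto X\hat\beta_\lambda$ lies between $1+\omega$ and $4\kappa^{3/2}\omega$.*

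*Proof.* The upper bounds follow from Lemmas 1, 2 and 7.

For the lower bounds, fix $0<a<1$ and multiply a maximizer in the definition of $\omega$ by $\sqrt a$. By Lemma 6, this gives $g$, $w=\Sigma g$ and $j$ with

$$w_j^2=a\omega,\qquad g_jw_j=a,\qquad g_iw_i\le a\ \text{ for all } i .$$

Put $s=1-a$, $b_j^0=1/w_j$, and $b_i^0=g_i$ for $i\ne j$. The factors $c=se_j$ give $b^0-c\circ b^0=g$. They satisfy (3) with $t=1$, and the inequalities for $i\ne j$ are strict. So, for $(b,\mu)$ near $(b^0,1)$, the conditions (3) give

$$G^s(b)=sb_je_j,\qquad G_\mu(b)=\big((\Sigma b)_j-\mu^2/b_j\big)e_j . \tag{10}$$

The derivative of $G_1$ at $b^0$ in the direction $e_j$ is $(1+a\omega)e_j$. Letting $a\to1$ and using homogeneity, we get the lower bound on the Lipschitz constant.

Now let $\beta=Kb^0/\sqrt n$ with $K\to\infty$, and take any thresholds $\lambda=K\mu_K/\sqrt n$. With $\zeta\sim N(0,\Sigma^{-1})$, the variable $|X(\hat\beta^s-\hat\beta_\lambda)|$ has the distribution of

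$$Y_K=K\,\big|G^s(b^0+\zeta/K)-G_{\mu_K}(b^0+\zeta/K)\big|_\Sigma .$$

We argue along subsequences. Suppose first that $\mu_K$ stays away from 1. The function $S_\mu(b^0)$ is monotone in $\mu$, and strictly so near 1 by (10). It is also a fixed linear function of $G_\mu(b^0)$. Hence $G_{\mu_K}(b^0)$ stays away from $G_1(b^0)=G^s(b^0)$, and $Y_K\to\infty$ by Lemma 7.

Suppose next that $\mu_K\to1$. We may assume that $K(\mu_K^2-1)/b_j^0$ has a limit $\eta\in[-\infty,\infty]$. By (10), $Y_K\to|U-\eta|$, where

$$U=(\Sigma\zeta)_j+(a\omega-s)\zeta_j .$$

The covariance of $U$ with the standard normal variable $(\Sigma\zeta)_j$ is $1+a\omega-s=a(1+\omega)$. So $\mathrm{var}(U)\ge a^2(1+\omega)^2$.

In both cases Fatou's lemma gives $\liminf EY_K^2\ge a^2(1+\omega)^2$. The thresholds were arbitrary, so $\Delta(X)\ge a^2(1+\omega)^2$. Let $a\to1$. □

It remains to express $\omega$ in terms of the correlations. We write $\|\cdot\|$ for the operator norm.

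**Lemma 8.** *For every $j$,*

$$\frac1{\kappa m}\Big(\sum_{i\ne j}|\Sigma_{ij}|^{2/3}\Big)^3\le\omega\le2+\kappa m\|\Sigma-I\|^2 .$$

*Proof.* Let $g\in\mathcal K$ and $w=\Sigma g$. Then $|g|^2\le\kappa m$, and for every $i$

$$w_i^2\le2g_iw_i+(w_i-g_i)^2\le2+\|\Sigma-I\|^2|g|^2 .$$

For the lower bound we use the variational argument for matrix scaling (see Marshall and Olkin (1968)). Put $g_j=0$. Let the other coordinates minimize

$$\tfrac12g^T\Sigma g-\sum_{i\ne j}\log|g_i|$$

over an open orthant on which $\Sigma_{ij}g_i\ge0$ for all $i\ne j$. At the minimum $g_iw_i=1$ for $i\ne j$. So $g\in\mathcal K$, and

$$\sum_{i\ne j}g_i^{-2}\le|w|^2\le\kappa m,\qquad w_j=\sum_{i\ne j}|\Sigma_{ij}g_i| .$$

Hölder's inequality now gives $\sum_{i\ne j}|\Sigma_{ij}|^{2/3}\le w_j^{2/3}(\kappa m)^{1/3}$. □

In the last corollary, $\asymp$ denotes equality up to absolute constant factors.

**Corollary 2.** *(i) For $m\ge2$ and $0\le\delta\le1/2$,*

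$$\sup_{\|\Sigma-I\|\le\delta}\Delta(X)\asymp(1+m\delta^2)^2 .$$

*(ii) Let $X$ be obtained by rescaling the columns of a matrix of independent standard normal variables. Let $m\to\infty$ and $m\le n/2$. Then, with probability tending to one,*

$$\Delta(X)\asymp(1+m^2/n)^2 .$$

*Proof.* (i) Here $\kappa\le3$, so the upper bound follows from Theorem 3 and Lemma 8. For the lower bound, apply the same results to the matrix with $\Sigma_{1i}=\Sigma_{i1}=\delta/\sqrt{m-1}$ for $i>1$ and all other correlations zero.

(ii) The singular values of an $n\times m$ standard normal matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)). The column lengths then lie in the same interval. Taking $x=\sqrt m/10$ gives $\kappa=O(1)$ and $\|\Sigma-I\|^2=O(m/n)$.

Given the first column, the $\Sigma_{i1}$ with $i>1$ are independent, and each is distributed as a coordinate of a uniform unit vector in $\mathbf R^n$. The variables $|\sqrt n\,\Sigma_{i1}|^{2/3}$ have variance at most one, and their mean tends to $E|Z|^{2/3}$. By Chebyshev's inequality, $\sum_{i>1}|\Sigma_{i1}|^{2/3}\asymp mn^{-1/3}$ with probability tending to one. Lemma 8 and $\omega\ge1$ give $\omega\asymp1+m^2/n$. Now apply Theorem 3. □

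Thus, for these Gaussian designs, the gap between budget and threshold stays bounded exactly when $m=O(\sqrt n)$. By Theorem 3, the same condition decides whether the penalized garrote has a bounded Lipschitz constant.

**Remark 3.** This dependence on the design comes from the use of $\hat\beta$ in the constraint. For the lasso, both the constrained and the penalized fit are proximal maps of $y$. If $F$ is such a map, then $2F-I$ is nonexpansive, so the difference of the two fits has Lipschitz constant at most 1. The argument of Lemma 2 then bounds the corresponding gap by 1 for every design of rank $m$.

The lower bound in Theorem 3 uses large coefficient vectors. It therefore leaves open for which correlated designs the risk formula (5) remains valid.

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006), Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.,* **34**, 584–653.

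Bellec, P. C. and Tsybakov, A. B. (2017), Bounds on the prediction error of penalized least squares estimators with convex penalty. In *Modern Problems of Stochastic Analysis and Statistics.* Springer.

Borell, C. (1975), The Brunn–Minkowski inequality in Gauss space. *Invent. Math.,* **30**, 207–216.

Breiman, L. (1995), Better subset regression using the nonnegative garrote. *Technometrics,* **37**, 373–384.

Chatterjee, S. (2014), A new perspective on least squares under convex constraint. *Ann. Statist.,* **42**, 2340–2381.

Davidson, K. R. and Szarek, S. J. (2001), Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces,* Vol. I, 317–366. North-Holland.

Donoho, D. L. and Johnstone, I. M. (1994), Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory and Related Fields,* **99**, 277–303.

Gao, H.-Y. (1998), Wavelet shrinkage denoising using the non-negative garrote. *J. Comput. Graph. Statist.,* **7**, 469–488.

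Jiang, W. and Zhang, C.-H. (2013), Adaptive threshold estimation by FDR. arXiv:1312.7840.

Marshall, A. W. and Olkin, I. (1968), Scaling of matrices to achieve specified row and column sums. *Numer. Math.,* **12**, 83–90.

Mathias, R. and Pang, J.-S. (1990), Error bounds for the linear complementarity problem with a P-matrix. *Linear Algebra Appl.,* **132**, 123–136.

Mohammadi, L. and van de Geer, S. (n.d.), On nonnegative garrote estimator in a linear regression model. Manuscript.

Oymak, S. and Hassibi, B. (2016), Sharp MSE bounds for proximal denoising. *Found. Comput. Math.,* **16**, 965–1029.

Yuan, M. and Lin, Y. (2007), On the non-negative garrotte estimator. *J. Roy. Statist. Soc. B,* **69**, 143–161.

Zou, H. (2006), The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.,* **101**, 1418–1429.
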